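\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\T}{^{\top}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}

\title{Designing a Convex State Estimator against Sparse Integrity Attacks Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A state is measured by $m$ linear sensors, of which an adversary controls $p$. A common defense is to minimize a sum of convex costs, one for each sensor, and conditions are known under which given costs keep the estimate bounded. We study the design question: do such costs exist for a given network? We prove that no algorithm can answer it. This holds for every $p\geq2$, for sensors with at most two outputs, for fixed numbers of states and sensors, and for networks that are known to admit a robust nonconvex estimator. Hence no finite system of matrix inequalities characterizes when the design is possible, and the costs that are needed can exceed every computable bound on their complexity. The result is sharp in three respects. The question is decidable for $p=1$. It is decidable for scalar sensors, even when they observe a dynamical system. Finally, one can always compute costs that tolerate at most one attack fewer than the best costs do.
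\end{abstract}

\section{Introduction}

Power grids and other industrial systems act on state estimates that are assembled from many remote sensors. An intruder who captures a few of these sensors can replace their readings at will, and one such reading can move a least squares estimate arbitrarily far. Searching over all candidate sets of captured sensors removes the danger, but the search grows quickly with the size of the attack. Much of the work on secure estimation therefore relies on convex optimization.

This article concerns the choice of the convex program. Han, Mo and Xie~\cite{HMX} considered all estimators that minimize a sum of convex functions of the individual sensor residues. For given costs, they proved a sufficient and a necessary condition for robustness, which differ only in a case of equality. They proposed these conditions as a basis for design, and later listed the design of the costs as an open problem~\cite{HMX2}. The first thing a designer needs to know is whether the network at hand admits any robust estimator in this class. That is the question we settle.

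\emph{Related Work}: Without the convexity requirement the answer is a rank test. The state can be recovered under $p$ attacks exactly when it remains observable after any $2p$ sensors are removed~\cite{Fawzi}. Mao et al.~\cite{Mao} showed that checking this property is coNP-complete and that reconstructing the state is NP-hard. Both tasks take polynomial time once $p$ is fixed.

When the costs are norms, the condition in~\cite{HMX} is the block null space property of compressed sensing~\cite{SPH,Fawzi}. Computing the null space constant is NP-hard already for scalar blocks~\cite{TP}, and tractable sufficient conditions for prescribed block norms are given in~\cite{JKNP}. For scalar sensors, choosing norms means choosing weights. Methods for doing so have been developed in robust regression~\cite{GSS} and in sparse recovery~\cite{JN}. All of these problems have finitely many real unknowns and are decidable.

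The closest undecidability theorem that we know is that of Blondel and Tsitsiklis~\cite{BT}. They showed that one cannot decide whether all products of two matrices are bounded, or equivalently whether some norm is expanded by neither matrix. That problem concerns switched dynamics and non-strict inequalities for a norm in high dimension. Our problem is static, its inequalities are strict, and its unknown norms are planar. The sources of the individual tools we use are given where those tools appear.

We prove that the design problem is undecidable as soon as two sensors can be attacked and a sensor can have two outputs. The proof first reduces arbitrary convex costs to norms. It then encodes Post's correspondence problem as a system of inequalities between planar norms. The main step realizes such a system by a sensor network. We also show that the problem becomes decidable if either ``two'' is lowered to one, and that it can be solved algorithmically if one attack may be given up.

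Section~\ref{sec:setup} states the design problem. Section~\ref{sec:main} proves the undecidability theorem and the complementary positive results. Section~\ref{sec:conclusion} concludes.

\section{Problem Setup}\label{sec:setup}

\subsection{System Model}

We use the model of~\cite{HMX}. Sensor $i\in\mathcal S\triangleq\{1,\ldots,m\}$ reports
\begin{align}
y_i=z_i+a_i,\qquad z_i=H_ix+w_i\in\R^{m_i},
\end{align}
where $x\in\R^n$ is the state, $w_i$ is noise and $a_i$ is injected by the adversary. Symbols without a subscript denote the stacked quantities. We call $(H_1,\ldots,H_m)$ a \emph{network}, and we assume that $H$ has full column rank. A network is \emph{rational} if all entries of $H$ are rational. The symbol $\norm{\cdot}$ denotes the Euclidean norm or the induced matrix norm.

Let $0\le p<m$. An attack $a$ is \emph{$(p,m)$-sparse} if $a_i\neq0$ for at most $p$ indices $i$. We write $\mathcal A$ for the set of these attacks.

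\begin{definition}[Sparse observability]
A network is $2p$-sparse observable if every $u\neq0$ satisfies $H_iu\neq0$ for at least $2p+1$ indices $i$.
\end{definition}

\subsection{The Design Problem}

A cost $f_i:\R^{m_i}\to\R$ is \emph{admissible} if it is convex, even and non-negative, and $f_i(0)=0$. Admissible costs define the estimator
\begin{align}
g(y)\triangleq\argmin_{\hat x}\sum_{i\in\mathcal S}f_i(y_i-H_i\hat x).\label{eq:est}
\end{align}
We regard $g(y)$ as the set of all minimizers.

\begin{definition}[Robustness]
The estimator $g$ is robust if, for every $z$, the sets $g(z+a)$ with $a\in\mathcal A$ are nonempty and their union is bounded.
\end{definition}

This is the notion of~\cite{HMX}, required for every way of breaking ties. Some such convention is needed. Otherwise one could take $f_i=0$ and hide an arbitrary estimator in the tie-breaking rule.

\begin{definition}[Securability]
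A network is $p$-securable if there are admissible costs for which \eqref{eq:est} is robust to $(p,m)$-sparse attacks.
\end{definition}

The \emph{design problem} is to decide whether a given rational network is $p$-securable.

\begin{remark}\label{rem:trim}
A $2p$-sparse observable network always has a robust nonconvex estimator. Minimize $\sum_{i\notin\mathcal J}\norm{y_i-H_i\hat x}^2$ over $\hat x$ and over sets $\mathcal J$ of $p$ sensors. The minimum is at most $\norm z^2$. Hence $\norm{H_i\hat x}\le2\norm z$ for at least $m-2p$ sensors, which bounds $\hat x$.
\end{remark}

\section{Design Analysis for a General Estimator}\label{sec:main}

We need three lemmas before the main theorem. For functions $N_i:\R^{m_i}\to\R$ and a set $\cI\subseteq\mathcal S$, define the \emph{margin}
\begin{align*}
\Delta_\cI(u)\triangleq\sum_{i\notin\cI}N_i(H_iu)-\sum_{i\in\cI}N_i(H_iu),
\end{align*}
and consider the condition
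\begin{align}
\Delta_\cI(u)>0\quad\text{for all }u\neq0\text{ and }|\cI|\le p.\label{eq:nsp}
\end{align}
A \emph{rational polyhedral norm} is a norm of the form $\max_l|\xi_l\T v|$ with finitely many rational vectors $\xi_l$. The first lemma is proved in the appendix.

\begin{lemma}\label{lem:norms}
The following statements are equivalent.
\begin{enumerate}[(i)]
\item The network is $p$-securable.
\item Some seminorms $N_i$ satisfy \eqref{eq:nsp}.
\item Some rational polyhedral norms $N_i$ satisfy \eqref{eq:nsp}.
\end{enumerate}
In cases (ii) and (iii), the costs $f_i=N_i$ give a robust estimator.
\end{lemma}

\begin{remark}
In the mechanical picture of~\cite{HMX}, a subgradient of a cost is a force exerted on the estimate. The necessary condition of~\cite{HMX} compares the limiting forces at infinity and gives only the non-strict form of \eqref{eq:nsp}. Our reduction needs strictness. We obtain it by using only the forces exerted inside a sufficiently large ball.
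\end{remark}

We next introduce an intermediate problem.

\begin{definition}[Norm system]
A norm system has finitely many unknown norms $U_q$ on $\R^{k_q}$, with $k_q\in\{1,2\}$, and finitely many inequalities
\begin{align}
\sum_{l\in\mathcal L}U_{q_l}(L_lv)<\sum_{l\in\mathcal R}U_{q_l}(L_lv),\quad\forall v\in\R^k\setminus\{0\}.\label{eq:system}
\end{align}
In each inequality $k\in\{1,2\}$, both sums are finite and nonempty, and the matrices $L_l$ are rational and injective. The \emph{shape} of the system consists of all its data except the entries of these matrices. A solution is \emph{round} if $\norm v\le U_q(v)\le2\norm v$ for all $q$ and $v$.
\end{definition}

An instance of Post's correspondence problem (PCP) with five pairs consists of strings $\alpha_1,\beta_1,\ldots,\alpha_5,\beta_5$ over the digits $\{1,2\}$. A \emph{match} is a nonempty word $\omega=j_1\cdots j_t$ over $\{1,\ldots,5\}$ such that
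\[
\alpha_{j_1}\cdots\alpha_{j_t}=\beta_{j_1}\cdots\beta_{j_t}.
\]
Neary~\cite{Neary} proved that the existence of a match is undecidable.

The next proof uses the matrix encoding of strings from~\cite{Paterson} and the squaring device used for probabilistic automata~\cite{BC}. Kiefer~\cite{Kiefer} used a convergent sum over all words to detect a single word of the wrong sign, and we do likewise. To stay in dimension two, we record each word as a direction in the plane.

\begin{lemma}\label{lem:pcp}
From a PCP instance with five pairs one can compute a norm system that has a round solution if there is a match, and no solution otherwise. The shape of the system is the same for all instances, and the singular values of its matrices lie in $[1/36,36]$.
\end{lemma}

\begin{proof}
Write $[\cdot]$ for the decimal value of a string, the empty string having value $0$. This map is injective on strings without the digit $0$. For $\omega=j_1\cdots j_t$, let
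\[
X=[\alpha_{j_1}\cdots\alpha_{j_t}],\qquad Y=[\beta_{j_1}\cdots\beta_{j_t}].
\]
Appending a letter to $\omega$ changes $(X,Y)$ by an integer affine map, which acts linearly on the monomials of degree at most two. We can therefore compute integer $7\times7$ matrices $M_1,\ldots,M_5$, each with zero last column, such that $M_\omega\triangleq M_{j_t}\cdots M_{j_1}$ satisfies
\[
M_\omega e_1=\big(1,X,Y,X^2,XY,Y^2,(X-Y)^2-1\big)\T
\]
for every nonempty $\omega$. Here $e_q$ is the $q$th unit vector, and the empty word gives $e_1$. Thus $M_\omega e_1$ is entrywise non-negative unless $\omega$ is a match, in which case its seventh entry is negative.

Define
\[
B_j\triangleq\begin{bmatrix}10&j\\0&1\end{bmatrix},\qquad b\triangleq\begin{bmatrix}0\\1\end{bmatrix}.
\]
Then $B_\omega\triangleq B_{j_t}\cdots B_{j_1}$ satisfies $B_\omega b=([\omega],1)\T$. The singular values of each $B_j$ lie in $[1/12,12]$. Multiply all $M_j$ by one small positive rational number so that $\sum_j\norm{M_j}\norm{B_j}\le1/2$. The signs of the entries of $M_\omega e_1$ are unchanged, and the entries of each $M_j$ now lie in $[-1,1]$.

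Let $\mathcal B$ be the Banach space of continuous maps $\phi:\R^2\to\R^7$ with $\phi(sv)=|s|\phi(v)$ for all real $s$, normed by the maximum of $\norm{\phi(v)}$ on the unit circle. The operator
\[
(\mathcal T\phi)(v)\triangleq\sum_{j=1}^5M_j\T\phi(B_jv)
\]
has norm at most $1/2$ on $\mathcal B$. Hence $\phi\mapsto\psi\triangleq\phi-\mathcal T\phi$ is a bijection of $\mathcal B$, with inverse $\phi=\sum_{t\ge0}\mathcal T^t\psi$. In particular,
\begin{align}
\phi_1(b)=\sum_\omega(M_\omega e_1)\T\psi([\omega],1),\label{eq:series}
\end{align}
where the sum is over all words and converges absolutely.

We claim that there is a match if and only if some $\phi\in\mathcal B$ satisfies
\begin{align}
\phi_1(b)<0,\qquad\psi_q(v)>0\quad\forall v\ne0,\ q=1,\ldots,7.\label{eq:phi}
\end{align}
If there is no match and $\psi$ is positive, then every term of \eqref{eq:series} is non-negative, so \eqref{eq:phi} fails. If $\omega^*$ is a match, take
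\[
\psi(v)=\norm v\mathbf 1+\tau\max\big\{0,|v_2|-|v_1-[\omega^*]v_2|\big\}e_7,
\]
where $\tau>0$ and $\mathbf 1$ is the all-ones vector. At $v=([\omega],1)$ the maximum equals $1$ if $\omega=\omega^*$ and $0$ otherwise. So \eqref{eq:series} is negative for large $\tau$, which proves the claim.

It remains to express \eqref{eq:phi} by norms. Each of its eight inequalities asserts the positivity of a sum of terms $c\,\phi_q(Lv)$, with $|c|\le1$ and $L\in\{I,B_1,\ldots,B_5,b\}$. The variable $v$ is scalar when $L=b$. We keep the terms with $c=0$. Introduce unknown norms $U_0,\ldots,U_7$ on $\R^2$ and substitute $\phi_q=U_q-U_0$ in the form
\[
c\,\phi_q=\big[(2+c)U_q+2U_0\big]-\big[2U_q+(2+c)U_0\big].
\]
Move the second bracket to the smaller side, and absorb the coefficients, which lie in $[1,3]$, into the matrices. The result is a norm system of fixed shape with the stated singular values. Each of its solutions gives a solution of \eqref{eq:phi}.

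Conversely, suppose that \eqref{eq:phi} holds. This condition is open in $\mathcal B$, so we may assume that each $\phi_q(\cos\vartheta,\sin\vartheta)$ is a $\pi$-periodic trigonometric polynomial. Put
\[
U_0(v)=\tfrac32\norm v,\qquad U_q=U_0+\epsilon\phi_q.
\]
A positively homogeneous function on the plane, with smooth restriction $h(\vartheta)$ to the unit circle, is convex if $h+h''\ge0$. Therefore, for small $\epsilon>0$, the functions $U_q$ are norms and form a round solution.
\end{proof}

Realizing a norm system by a network presents two difficulties. Each sensor has its own cost, so the designer cannot be told to use one norm in several places. Moreover, \eqref{eq:nsp} must hold for all linear combinations of the states that encode the individual inequalities. The next lemma overcomes both. The counting argument in its fourth step is in the spirit of the dual witnesses used in linear programming decoding~\cite{Feldman}.

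\begin{lemma}\label{lem:realize}
Let $p\ge2$. Consider a norm system and an integer $\kappa$ such that the singular values of its matrices lie in $[1/\kappa,\kappa]$. One can compute a rational network with all $m_i\le2$ and with the following properties.
\begin{enumerate}[(i)]
\item If the network is $p$-securable, then the system has a solution.
\item If the system has a round solution, then the network is $p$-securable.
\item The network is $2p$-sparse observable.
\end{enumerate}
The dimensions $n,m,m_1,\ldots,m_m$ depend only on $p$, $\kappa$ and the shape of the system.
\end{lemma}

\begin{proof}
\emph{Step 1: A normal form.}
If a left side has only one term, split that term into two halves. If it has more than two, choose two of them, say $X_1(v)$ and $X_2(v)$. Replace their sum by a new unknown norm $W(v)$ and add the inequality $X_1(v)+X_2(v)<W(v)$. Repeat until every left side has exactly two terms.

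A solution of the new system solves the old one. Conversely, a solution of the old system extends to the new one by setting $W=(1+\epsilon)(X_1+X_2)$ at each step. Every sufficiently small $\epsilon>0$ works, by compactness of the unit sphere.

Let $t_0$ be the largest number of terms in an original inequality. Start from a round solution, and choose the factors $1+\epsilon$ so that their product is at most $2$. Every term of the new system then lies between $\norm v/(2\kappa)$ and $4t_0\kappa\norm v$. Now split each term on a right side into $8t_0\kappa^2$ equal parts. Every inequality takes the form
\begin{align}
U_{q_1}(L_1v)+U_{q_2}(L_2v)<\sum_{l=3}^tU_{q_l}(L_lv),\label{eq:normal}
\end{align}
with $t\ge5$ and with rational injective matrices. A round solution of the original system extends to a solution of these inequalities that also satisfies
\begin{align}
\max_{l\ge3}U_{q_l}(L_lv)\le\min_{l\le2}U_{q_l}(L_lv).\label{eq:dom}
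\end{align}
Let $T$ be the largest $t$ that occurs.

\emph{Step 2: The network.}
The state consists of independent blocks, called \emph{cells}. Each cell $c$ contributes linear functions of its block to a set $\cE_c$ of sensors. A sensor measures the sum of the contributions it receives. A \emph{private sensor} of a cell measures the block of that cell and nothing else.

For each unknown $U_q$ and each $s\in\mathbb Z_{2T}$, create a \emph{hub} sensor $(q,s)$ with $k_q$ outputs. The hubs $(q,s)$ and $(q,s+T)$ are called \emph{twins}.

For each inequality \eqref{eq:normal} and each $\sigma\in\mathbb Z_{2T}$, create the following.
\begin{enumerate}[(a)]
\item A \emph{gate} cell $\gamma$ with a block $v\in\R^k$ and $2p-4$ private sensors.
\item For $l=1,\ldots,t$, a new \emph{port} sensor $(\gamma,l)$ with $k_{q_l}$ outputs. The gate contributes $L_lv$ to it.
\item For each port $(\gamma,l)$, a \emph{link} cell with a block $v'\in\R^{k_{q_l}}$ and $2p-2$ private sensors. To the three sensors
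\[
(\gamma,l),\quad(q_l,\sigma+l),\quad(q_l,\sigma+l+T)
\]
the link contributes, respectively, $v',2v',v'$ if $l\le2$, and $2v',v',v'$ if $l\ge3$.
\end{enumerate}
The network is rational, each sensor has at most two outputs, and the dimensions depend only on the stated data. Call a state \emph{pure} if exactly one of its blocks is nonzero.

\emph{Step 3: Proof of (i).}
By Lemma~\ref{lem:norms}, some norms $N_i$ satisfy \eqref{eq:nsp}. Take a pure state in the link of the port $(\gamma,l)$. Let $\cI$ consist of the sensor that receives $2v'$ and the $p-1$ private sensors of the link with the largest values of $N_i(v')$. The private sensors make a non-positive total contribution to the margin. Writing $q=q_l$ and $s=\sigma+l$, we obtain the pointwise inequalities
\begin{align}
N_{\gamma,l}&\ge2N_{q,s}-N_{q,s+T},&&l\le2,\label{eq:up}\\
N_{\gamma,l}&\le\tfrac12\left(N_{q,s}+N_{q,s+T}\right),&&l\ge3.\label{eq:down}
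\end{align}
Next take a pure state in the gate $\gamma$. Let $\cI$ consist of its first two ports and its $p-2$ private sensors with the largest values. This gives
\begin{align}
N_{\gamma,1}(L_1v)+N_{\gamma,2}(L_2v)<\sum_{l=3}^tN_{\gamma,l}(L_lv).\label{eq:gate}
\end{align}
Define the norms
\[
U_q\triangleq\frac1{2T}\sum_{s\in\mathbb Z_{2T}}N_{q,s}.
\]
As $\sigma$ ranges over $\mathbb Z_{2T}$, the right sides of \eqref{eq:up} and \eqref{eq:down} both average to $U_q$. Substituting them into \eqref{eq:gate} and averaging over $\sigma$ gives \eqref{eq:normal}. This proves (i).

\emph{Step 4: Pure states suffice.}
Let the functions $N_i$ be non-negative, even and subadditive, with $N_i(0)=0$. We claim that if \eqref{eq:nsp} holds for all pure states, then it holds for all nonzero states.

Fix $\cI$ with $|\cI|\le p$, and call the sensors outside $\cI$ benign. Decompose $u\ne0$ into its blocks as $u=\sum_cu_c$, and put $d_{ic}\triangleq N_i(H_iu_c)$. We shall assign some benign sensors to cells that contribute to them. For $i\in\cE_c$, define
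\[
\theta_{ic}\triangleq\begin{cases}
0,&i\text{ is benign and assigned to }c,\\
1/2,&i\text{ is benign and unassigned},\\
1,&\text{otherwise}.
\end{cases}
\]
An attacked sensor satisfies $-N_i(H_iu)\ge-\sum_cd_{ic}$. A benign sensor assigned to $c$ satisfies
\[
N_i(H_iu)\ge d_{ic}-\sum_{c'\ne c}d_{ic'}.
\]
An unassigned benign sensor satisfies $N_i(H_iu)\ge0$. Adding these bounds gives
\begin{align}
\Delta_\cI(u)\ge\sum_c\sum_{i\in\cE_c}(1-2\theta_{ic})d_{ic}.\label{eq:load}
\end{align}
Call $\sum_{i\in\cE_c}\theta_{ic}$ the \emph{load} of $c$. If the load is at most $p$, then $\sum_i\theta_{ic}d_{ic}$ is at most the sum of the $p$ largest numbers $d_{ic}$. The inner sum in \eqref{eq:load} is then at least $\min_{|\mathcal J|\le p}\Delta_{\mathcal J}(u_c)$, which is positive if $u_c\ne0$ and zero if $u_c=0$. It is therefore enough to find an assignment under which every load is at most $p$.

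The \emph{star} of a pair of twins consists of the two hubs, together with the ports and private sensors of all links that contribute to them. The stars are pairwise disjoint and contain no private sensor of a gate. The ports of any one gate lie in different stars, because $\sigma+1,\ldots,\sigma+t$ are distinct modulo $T$.

Assign every benign private sensor to its own cell, and treat each star as follows.
\begin{enumerate}[(a)]
\item Suppose the star does not meet $\cI$. Assign its ports to their gates and leave its hubs unassigned. Each of its links has load $1+\frac12+\frac12=2\le p$.
\item Suppose the star meets $\cI$, and each of its links $c$ has $|\cE_c\cap\cI|\le p-1$. Assign its benign ports to their links and leave its benign hubs unassigned. Each of its links has load at most $(p-1)+\frac12+\frac12=p$.
\item Otherwise some link $c$ of the star has $|\cE_c\cap\cI|=p$, so that $\cI\subseteq\cE_c$. Assign the benign ports to their links and the benign hubs to $c$. Then $c$ has load $p$. Every other link of the star shares only the two hubs with $c$, so it has load $2\le p$.
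\end{enumerate}
The load of a gate is the number of its attacked private sensors plus the number of its ports whose stars meet $\cI$. These stars are distinct, so this load is at most $|\cI|\le p$. The claim follows.

\emph{Step 5: Proof of (ii).}
Take a solution of the inequalities \eqref{eq:normal} that satisfies \eqref{eq:dom}. Give the sensors the following norms.
\begin{center}
\begin{tabular}{ll}
\hline
Sensor & Norm\\
\hline
hub $(q,s)$ & $U_q$\\
port $(\gamma,l)$ with $l\le2$ & $(1+\epsilon)U_{q_l}$\\
port $(\gamma,l)$ with $l\ge3$ & $(1-\epsilon)U_{q_l}$\\
private to the link of $(\gamma,l)$ & $\frac32U_{q_l}$\\
private to the gate $\gamma$ & $\max_{l\ge3}U_{q_l}(L_l\,\cdot\,)$\\
\hline
\end{tabular}
\end{center}
By compactness, we can choose $\epsilon\in(0,1/4]$ so that \eqref{eq:gate} holds for every gate and every $v\ne0$.

For a fixed state, the margin is smallest when the $p$ sensors with the largest values are attacked. For a pure state in a gate, \eqref{eq:dom} shows that these may be taken to be the first two ports and half of the private sensors. The private sensors cancel, and the margin is positive by \eqref{eq:gate}.

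For a pure state in a link, measure all values in units of $U_{q_l}(v')$. The private sensors have value $3/2$. The other three sensors have values $1+\epsilon,2,1$ if $l\le2$, and $2-2\epsilon,1,1$ if $l\ge3$. A worst attack takes the largest of these three and half of the private sensors. The margin is $\epsilon$ in the first case and $2\epsilon$ in the second. Step 4 now gives \eqref{eq:nsp}, and Lemma~\ref{lem:norms} gives (ii).

\emph{Step 6: Proof of (iii).}
Let $N_i(v)=1$ for $v\ne0$ and $N_i(0)=0$. A pure state is seen by $2p+1$ sensors if it lies in a link, and by $t+2p-4\ge2p+1$ sensors if it lies in a gate. So \eqref{eq:nsp} holds for pure states, and by Step 4 it holds for all $u\ne0$. For these functions $N_i$, condition \eqref{eq:nsp} is exactly $2p$-sparse observability.
\end{proof}

We can now state the main result.

\begin{theorem}[Undecidability]\label{thm:main}
For every $p\ge2$ there are fixed integers $n$, $m$ and $m_1,\ldots,m_m\in\{1,2\}$ such that no algorithm decides whether a rational network of these dimensions is $p$-securable. This remains true when the network is promised to be $2p$-sparse observable.
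\end{theorem}

\begin{proof}
Given a PCP instance with five pairs, apply Lemma~\ref{lem:pcp} and then Lemma~\ref{lem:realize} with $\kappa=36$. The resulting network is $2p$-sparse observable, and its dimensions depend only on $p$. If there is a match, then the norm system has a round solution, so the network is $p$-securable. If there is no match, then the system has no solution, so the network is not $p$-securable. A decision algorithm would therefore contradict~\cite{Neary}.
\end{proof}

\begin{remark}
By Remark~\ref{rem:trim}, every network in the reduction has a robust estimator that solves $\binom mp$ least squares problems. The undecidability comes entirely from asking for an estimator of the form \eqref{eq:est}.
\end{remark}

From here on we use Tarski's theorem~\cite{Tarski}. It gives an algorithm that decides any first-order sentence over the reals, that is, any sentence built from polynomial equations and inequalities with rational coefficients, Boolean operations, and quantifiers over real variables.

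We say that a cost has \emph{complexity at most $D$} if its graph is a Boolean combination of at most $D$ real polynomial inequalities of degree at most $D$.

\begin{corollary}\label{cor}
Fix $p\ge2$ and the dimensions in Theorem~\ref{thm:main}.
\begin{enumerate}[(i)]
\item No first-order formula in the entries of $H$, with rational coefficients, characterizes $p$-securability.
\item For every computable function $\Gamma:\mathbb N\to\mathbb N$, there is a $p$-securable rational network, of some bit length $s$, for which no admissible costs of complexity at most $\Gamma(s)$ give a robust estimator.
\end{enumerate}
\end{corollary}

\begin{proof}
A formula as in (i) would make the design problem decidable. For (ii), fix $H$ and $D$. There are finitely many Boolean patterns for costs of complexity at most $D$, and each has finitely many real coefficients. Admissibility and robustness are first-order properties of these coefficients. Hence one can decide whether robust costs of complexity at most $D$ exist. If (ii) failed, this test with $D=\Gamma(s)$ would decide $p$-securability.
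\end{proof}

Part (i) excludes every criterion made of finitely many rank conditions and linear or bilinear matrix inequalities, with any finite number of auxiliary variables.

We next show that both thresholds in Theorem~\ref{thm:main} are exact. Part (i) of the following theorem is essentially the subspace coherence argument of block-sparse recovery~\cite{EV}. Part (ii) is a convex counterpart of the eigenspace decomposition in~\cite{Mao}.

\begin{theorem}[Decidable cases]\label{thm:dec}
\leavevmode
\begin{enumerate}[(i)]
\item A network is $1$-securable if and only if it is $2$-sparse observable.
\item Let scalar sensors $c_i\in\R^{1\times n}$ observe the plant $x(t+1)=Ax(t)$ for $n$ steps, so that $H_i$ has the rows $c_i,c_iA,\ldots,c_iA^{n-1}$. This network is $p$-securable if and only if, for each eigenvalue $\lambda$ of $A$, there are weights $\nu_i^\lambda\ge0$ such that
\begin{align}
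\sum_{i\in\cI}\nu^\lambda_i|c_iv|<\sum_{i\notin\cI}\nu^\lambda_i|c_iv|\label{eq:pbh}
\end{align}
for all $|\cI|\le p$ and all nonzero $v\in\mathbb C^n$ with $Av=\lambda v$.
\end{enumerate}
For rational data, the design problem is decidable in both cases. It is also decidable when all $m_i=1$.
\end{theorem}

\begin{proof}
(i) If some $u\ne0$ is seen by at most two sensors, then attacking the one with the larger value of $N_i(H_iu)$ violates \eqref{eq:nsp}.

Conversely, let $P=[P_1\ \cdots\ P_m]$ be a matrix whose kernel is the range of $H$, where $P_i$ has $m_i$ columns. Put $N_i(v)=\norm{P_iv}$. By $2$-sparse observability, $[P_i\ P_j]$ is injective whenever $i\ne j$. For $u\ne0$, the vectors $r_j=P_jH_ju$ sum to zero, at least three of them are nonzero, and the nonzero ones are pairwise linearly independent. The triangle inequality therefore gives $\norm{r_i}<\sum_{j\ne i}\norm{r_j}$ for every $i$, which proves \eqref{eq:nsp}.

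(ii) Let norms $N_i$ satisfy \eqref{eq:nsp}. An eigenvector $v$ for $\lambda$ has $H_iv=(c_iv)\ell$, where $\ell=(1,\lambda,\ldots,\lambda^{n-1})\T$. The vector $u=\operatorname{Re}(e^{\mathrm i\vartheta}v)$ is nonzero for all but at most two $\vartheta\in[0,2\pi)$. Averaging \eqref{eq:nsp} over $\vartheta$ gives \eqref{eq:pbh}, with $\nu_i^\lambda$ equal to the average of $N_i(\operatorname{Re}(e^{\mathrm i\vartheta}\ell))$.

For the converse, list the eigenvalues $\lambda_1,\ldots,\lambda_n$ with multiplicity, and put
\[
\Pi_j=\prod_{l\le j}(A-\lambda_lI),\qquad V_j=\{u\in\R^n:\Pi_ju=0\}.
\]
Then $V_0=\{0\}$, and $V_n=\R^n$ by the Cayley--Hamilton theorem. For $1\le j\le n$, the number $c_i\Pi_{j-1}u$ is a linear combination of the entries of $H_iu$. Hence there are seminorms $N_i^j$ with
\[
N_i^j(H_iu)=\nu_i^{\lambda_j}|c_i\Pi_{j-1}u|.
\]
Their margins vanish on $V_{j-1}$. On $V_j\setminus V_{j-1}$ their margins are positive by \eqref{eq:pbh}, because $\Pi_{j-1}u$ is then an eigenvector for $\lambda_j$.

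Suppose that seminorms $N_i$ have positive margins on $V_{j-1}\setminus\{0\}$. The unit vectors of $V_j$ at which one of these margins is non-positive form a compact set disjoint from $V_{j-1}$. So for large $\tau$, the seminorms $N_i+\tau N_i^j$ have positive margins on $V_j\setminus\{0\}$. Induction on $j$ gives \eqref{eq:nsp}.

Both criteria are first-order sentences. If all $m_i=1$, every seminorm is a multiple of the absolute value, so statement (ii) of Lemma~\ref{lem:norms} is also a first-order sentence.
\end{proof}

Let $p^*$ be the largest $p$ for which a network is $p$-securable. Theorem~\ref{thm:main} shows that $p^*$ cannot be computed. The next result shows that it can be computed to within one.

\begin{theorem}[Design within one attack]\label{thm:one}
There is an algorithm that, given any rational network, returns an integer $p'\ge p^*-1$ and rational polyhedral costs that are robust to $(p',m)$-sparse attacks.
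\end{theorem}

\begin{proof}
Let $\Phi_p$ be the statement that \eqref{eq:nsp} holds for some $N_i$, each of which is a maximum of at most $(2m+3)^{m_i}$ absolute values of real linear forms. This is a first-order sentence, and $\Phi_0$ is true.

We claim that $p$-securability with $p\ge1$ implies $\Phi_{p-1}$. Let norms $N_i$ satisfy \eqref{eq:nsp}, and let $u\ne0$. Sort the values $N_i(H_iu)$ as $d_1\ge\cdots\ge d_m$, and put $R=\sum_{l>p}d_l$. Then $\sum_{l<p}d_l<R\le md_p$, so
\begin{align}
\sum_{l<p}d_l<\frac m{m+1}(R+d_p).\label{eq:slack}
\end{align}
By the usual volume bound, the unit ball of the dual norm of $N_i$ has a $\frac1{m+1}$-net, in that dual norm, with at most $(2m+3)^{m_i}$ points $\xi$. The function $\tilde N_i(v)=\max_\xi|\xi\T v|$ satisfies
\[
\frac m{m+1}N_i\le\tilde N_i\le N_i.
\]
Together with \eqref{eq:slack}, this proves $\Phi_{p-1}$.

The algorithm finds the largest $p'<m$ for which $\Phi_{p'}$ is true. It then enumerates rational polyhedral norms and tests \eqref{eq:nsp} for each choice, with $p'$ in place of $p$. The search ends by Lemma~\ref{lem:norms}.
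\end{proof}

For sensors with two outputs, Corollary~\ref{cor} and Theorem~\ref{thm:one} locate the difficulty precisely. To tolerate $p^*-1$ attacks, costs built from $(2m+3)^2$ linear forms always suffice. To tolerate the last attack, no computable bound on the complexity of the costs suffices.

\section{Concluding Remarks}\label{sec:conclusion}

We have shown that the existence of a robust convex optimization based estimator is undecidable for two attacked sensors with two outputs each. It is decidable when either number is lowered to one, and a design that gives up at most one attack can always be computed.

The fixed dimensions in Theorem~\ref{thm:main} are very large, and the algorithm in Theorem~\ref{thm:one} is not claimed to be efficient. It remains to find the smallest number of sensors for which the problem is undecidable, and to determine the complexity of design within one attack.

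\section{Appendix}
\subsection*{Proof of Lemma \ref{lem:norms}:}

Clearly (iii) implies (ii). If (ii) holds, the margins have a positive minimum $\delta$ over the unit sphere and over $|\cI|\le p$. Every seminorm is a uniform limit of rational polyhedral norms on bounded sets, so (iii) follows.

We next show that (ii) implies (i), which is a special case of \cite[Theorem~1]{HMX}. Let $f_i=N_i$, and let $y=z+a$ with $a$ supported on $\cI$. By the triangle inequality,
\begin{align*}
\sum_i\big[N_i(y_i-H_i\hat x)-N_i(y_i)\big]&\ge\Delta_\cI(\hat x)-2\sum_iN_i(z_i)\\
&\ge\delta\norm{\hat x}-2\sum_iN_i(z_i).
\end{align*}
Hence minimizers exist, and all of them satisfy $\norm{\hat x}\le2\sum_iN_i(z_i)/\delta$.

Finally, assume (i). Choose $r$ so that, for $z=0$, every minimizer under every attack in $\mathcal A$ has norm at most $r$. Define
\[
F_i(x)\triangleq f_i(H_ix),\qquad\mathcal D_i\triangleq\bigcup_{\norm x\le3r+1}\partial F_i(x).
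\]
The set $\mathcal D_i$ is nonempty and compact \cite[Theorem~24.7]{Rock}. It is symmetric because $F_i$ is even. It is orthogonal to $\ker H_i$ because $F_i$ is constant along that kernel. So there is a seminorm $N_i$ on $\R^{m_i}$ with
\[
N_i(H_iu)=\max_{\xi\in\mathcal D_i}\xi\T u.
\]
Fix $\cI$ with $|\cI|\le p$ and a unit vector $u$. For each $i\in\cI$, choose $\xi_i\in\mathcal D_i$ attaining this maximum. For $s\in[0,1]$, put
\[
\xi=\sum_{i\in\cI}\xi_i,\quad G=\sum_{i\notin\cI}F_i,\quad G_s(x)=G(x)-s\,\xi\T x.
\]

\begin{enumerate}[(a)]
\item \emph{Each $s\xi_i$ is a subgradient of $F_i$ at some point $x_i$.}
This is clear for $s=1$. The domain of the conjugate $F_i^*$ is convex and symmetric, so its relative interior contains $0$. The domain also contains $\xi_i$. Hence $s\xi_i$ lies in the relative interior when $s<1$. There $F_i^*$ has a subgradient $x_i$, and $s\xi_i\in\partial F_i(x_i)$ \cite[Theorems~6.1, 23.4 and~23.5]{Rock}.

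\item \emph{Every minimizer $x$ of $G_s$ has $\norm x\le r$.}
Take $z=0$ and the attack $a_i=H_i(x+x_i)$ for $i\in\cI$. The objective in \eqref{eq:est} becomes
\[
G(\hat x)+\sum_{i\in\cI}F_i(x+x_i-\hat x).
\]
At $\hat x=x$ it has the subgradient $s\xi-\sum_{i\in\cI}s\xi_i=0$. So $x\in g(a)$, and $\norm x\le r$.

\item \emph{The function $G_1$ has a minimizer.}
Consider the set of $s\in[0,1]$ for which $G_s$ has a minimizer. It contains $0$, since $G\ge0=G(0)$. It is closed by (b) and compactness.

For $s$ in this set, (b) shows that the minimum of $G_s$ on the sphere of radius $r+1$ exceeds its minimum on the ball of radius $r$. The same holds for all nearby $s'$. Then $G_{s'}$ has a local minimizer, which is global by convexity. The set is therefore also open in $[0,1]$, so it equals $[0,1]$.
\end{enumerate}

Let $x$ minimize $G_1$, and put $x'=x+(2r+1)u$. Then $r<\norm{x'}\le3r+1$, and (b) gives $G_1(x')>G_1(x)$. For each $i\notin\cI$, choose $\eta_i\in\partial F_i(x')\subseteq\mathcal D_i$. We obtain
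\begin{align*}
\sum_{i\in\cI}N_i(H_iu)=\xi\T u&<\frac{G(x')-G(x)}{2r+1}\\
&\le\sum_{i\notin\cI}\eta_i\T u\le\sum_{i\notin\cI}N_i(H_iu).
\end{align*}
This proves (ii). \hfill$\square$

\begin{thebibliography}{99}

\bibitem{HMX} D.~Han, Y.~Mo and L.~Xie, ``Convex optimization based state estimation against sparse integrity attacks,'' arXiv:1511.07218, 2015.

\bibitem{HMX2} D.~Han, Y.~Mo and L.~Xie, ``Towards a unified resilience analysis: State estimation against integrity attacks,'' arXiv:1604.07549, 2016.

\bibitem{Fawzi} H.~Fawzi, P.~Tabuada and S.~Diggavi, ``Secure estimation and control for cyber-physical systems under adversarial attacks,'' \emph{IEEE Trans. Automatic Control}, vol.~59, 2014.

\bibitem{Mao} Y.~Mao, A.~Mitra, S.~Sundaram and P.~Tabuada, ``On the computational complexity of the secure state-reconstruction problem,'' arXiv:2101.01827, 2021.

\bibitem{SPH} M.~Stojnic, F.~Parvaresh and B.~Hassibi, ``On the reconstruction of block-sparse signals with an optimal number of measurements,'' arXiv:0804.0041, 2008.

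\bibitem{TP} A.~M. Tillmann and M.~E. Pfetsch, ``The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing,'' \emph{IEEE Trans. Information Theory}, vol.~60, 2014.

\bibitem{JKNP} A.~Juditsky, F.~K{\i}l{\i}n\c{c} Karzan, A.~Nemirovski and B.~Polyak, ``Accuracy guaranties for $\ell_1$ recovery of block-sparse signals,'' arXiv:1111.2546, 2011.

\bibitem{GSS} A.~Giloni, B.~Sengupta and J.~S. Simonoff, ``A mathematical programming approach for improving the robustness of least sum of absolute deviations regression,'' \emph{Naval Research Logistics}, vol.~53, 2006.

\bibitem{JN} A.~Juditsky and A.~Nemirovski, ``On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization,'' arXiv:0809.2650, 2008.

\bibitem{BT} V.~D. Blondel and J.~N. Tsitsiklis, ``The boundedness of all products of a pair of matrices is undecidable,'' \emph{Systems \& Control Letters}, vol.~41, 2000.

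\bibitem{Neary} T.~Neary, ``Undecidability in binary tag systems and the Post correspondence problem for five pairs of words,'' in \emph{Proc. STACS}, 2015.

\bibitem{Paterson} M.~S. Paterson, ``Unsolvability in $3\times3$ matrices,'' \emph{Studies in Applied Mathematics}, vol.~49, 1970.

\bibitem{BC} V.~D. Blondel and V.~Canterini, ``Undecidable problems for probabilistic automata of fixed dimension,'' \emph{Theory of Computing Systems}, vol.~36, 2003.

\bibitem{Kiefer} S.~Kiefer, ``On computing the total variation distance of hidden Markov models,'' in \emph{Proc. ICALP}, 2018.

\bibitem{Feldman} J.~Feldman, T.~Malkin, R.~A. Servedio, C.~Stein and M.~J. Wainwright, ``LP decoding corrects a constant fraction of errors,'' \emph{IEEE Trans. Information Theory}, vol.~53, 2007.

\bibitem{Tarski} A.~Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}, 2nd~ed. University of California Press, 1951.

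\bibitem{EV} E.~Elhamifar and R.~Vidal, ``Block-sparse recovery via convex optimization,'' arXiv:1104.0654, 2011.

\bibitem{Rock} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\end{thebibliography}
\end{document}
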